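# Stable Mechanisms for Content Creation with Spillovers: A Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

When one creator's effort improves the content of others, which ways of allocating attention guarantee a pure Nash equilibrium? Ohayon, Taitler, and Ben-Porat (2026) showed that two popular contests fail and that linear *Provisional Allocation* succeeds. We classify the mechanisms that succeed. With at least three creators, a continuous mechanism that strictly rewards own quality is stable if and only if it pays each creator a convex function of her own quality, or pays everyone a fixed share of one common pool. The answer is the same when spillovers are arbitrarily weak. Without effort complementarities, only pools remain. Even without continuity, such a stable mechanism never lets one creator's quality lower another's attention. Finally, a pool attains the highest equilibrium welfare of any mechanism, and can exceed the best Provisional Allocation by a factor of $N^2/8$ with $N$ creators.

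## 1 Introduction

Platforms motivate creators by making them compete: better content takes attention away from worse content. When qualities are produced independently, this can be done without losing equilibrium existence (Ben-Porat and Tennenholtz 2018; Yao et al. 2023).

Generative AI removes that independence, since the work of one creator becomes an input to the work of others. Ohayon, Taitler, and Ben-Porat (2026), henceforth OTB, model this as a game with positive spillovers. They call a mechanism *stable* if it has a pure Nash equilibrium (PNE) in every instance, and they pose the problem of maximizing welfare over stable mechanisms. They show that Winner-Takes-All and Tullock are unstable. They then study the linear Provisional Allocation (PRA) family, within which welfare is hard to approximate.

This leaves the feasible set of the design problem unknown. Could a better contest survive spillovers, at least weak ones? What other stable mechanisms exist, and how much does a platform lose by ignoring them?

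### 1.1 Our Contribution

**1) A Classification of Stable Mechanisms.** A mechanism is *self-promoting* if each creator's attention strictly increases with her own quality.

> **Theorem (Informal; see Theorem 2).** With three or more creators, a continuous self-promoting mechanism is stable if and only if it is *private*, $M_i=F_i(q_i)$ with $F_i$ convex, or a *pool*, $M_i=b_i+w_i\Phi(q)$. Every other such mechanism fails on an instance with arbitrarily weak spillovers.

OTB also ask what happens without their assumption of effort complementarities. Then exactly the pools are stable (Corollary 1).

**2) The Limits of Competition.** With no regularity assumption, a stable self-promoting mechanism never lets one creator's quality hurt another (Theorem 1). Each hypothesis of the classification is needed. If creators may receive zero attention, exactly one further kind of continuous contest is stable (Theorem 3). If jumps are allowed, a common threshold bonus can be added to a private mechanism (Theorem 4).

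**3) The Optimal Stable Mechanism.**

> **Theorem (Informal; see Theorem 5 and Corollary 3).** In every instance, some pool has a PNE whose welfare no PNE of any mechanism exceeds. On instances from the hardness reduction of OTB, it can beat every private mechanism by a factor of $N^2/8$.

Complete proofs appear in the appendices.

### 1.2 Related Work

**Characterizations of equilibrium existence.** The closest result is in Appendix B of OTB. It shows that a twice continuously differentiable mechanism satisfying five axioms is a PRA mechanism. One axiom forbids best-response cycles, and another forbids benefiting from others' quality, which excludes pools by assumption. Our Lemmas 3 and 6 develop their two-creator constructions to rule out equilibria, without derivatives. Our main step, that any cross-dependence forces a single common pool, has no counterpart there.

Rules that guarantee a PNE have also been characterized in cost sharing (Chen, Roughgarden, and Valiant 2010; Gopalakrishnan, Marden, and Wierman 2014) and in resource graph games (Harks, Klimm, and Matuschke 2020). We follow their strategy of turning small counterexamples into functional equations. Anagnostides et al. (2026) study equilibrium existence for particular payment rules with observable participation.

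**Incentives in teams.** Pools have the form of the interest-aligning contracts of Dai and Toikka (2022), who derive them from worst-case performance guarantees. Here they arise from equilibrium existence alone. The optimal pool in Theorem 5 is the group forcing contract of Holmström (1982), and we claim no novelty for that device. Dasaratha, Golub, and Shah (2024) study optimal contracts under spillovers, taking a one-dimensional team performance as given.

## 2 Model

We use the model of OTB.

**Efforts, Costs and Qualities.** Creator $i\in[N]$ chooses $x_i\in[0,1]$. Her cost $c_i:[0,1]\to[0,1]$ is $C^2$, convex and nondecreasing, with $c_i(0)=0$. Her quality $Q_i:[0,1]^N\to[0,1]$ is $C^2$ and nondecreasing in every effort. An *instance* is a pair $(Q,c)$ that also satisfies the following.

**Assumption 1 (Effort Complementarities).** $\partial^2Q_i/\partial x_i\partial x_j\ge0$ for all $j\ne i$.

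**Mechanisms and Utility.** A mechanism is a map $M:[0,1]^N\to[0,1]^N$ with $\sum_iM_i\le1$. Utilities are $U_i(x)=M_i(Q(x))-c_i(x_i)$, and welfare is $SW(x)=\sum_iQ_i(x)$. A PRA mechanism is $M_i(q)=p_iq_i$, where $p_i\ge0$ and $\sum_ip_i\le1$.

**Notation.** Let $\Omega=(0,1)^N$, and let $e_i$ be the $i$th unit vector. Vector inequalities, including strict ones, hold in every coordinate.

### 2.1 The Platform's Design Problem

**Definition 1.** A mechanism is *stable* if every instance has a PNE under it. It is *self-promoting* if each $M_i$ is strictly increasing in $q_i$ on $\Omega$.

Given an instance, the platform seeks a stable mechanism and a PNE of maximum welfare. We measure the strength of spillovers by OTB's bounded-spillover condition, with both parameters equal to $\lambda$.

**Definition 2.** An instance is *$\lambda$-weak* if, for all $i$ and $x$,
$$Q_i(x)\le(1+\lambda)Q_i(x_i,0_{-i}),\qquad \partial_iQ_i(x)\le(1+\lambda)\,\partial_iQ_i(x_i,0_{-i}).$$

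### 2.2 Failure of Competition

**Theorem 1.** *Let $N\ge2$, and let $M$ be stable and self-promoting, not necessarily continuous. Then every $M_i$ is nondecreasing in every coordinate on $\Omega$. Consequently, $\sum_iM_i<1$ on $\Omega$, and there are caps $p_i$ with $\sum_ip_i\le1$ and $M_i\le p_i$ on $\Omega$.*

Stability therefore forces the platform to divide attention in advance and to withhold part of it. For continuous mechanisms, the obstacle persists without increasing returns to own effort.

**Proposition 1.** *Let $M$ be continuous and self-promoting, with some $M_k$ not nondecreasing. Then there is an instance with no PNE in which costs are linear and each $Q_i$ is affine in $x_i$.*

## 3 Private and Pool Mechanisms

### 3.1 Defining the Families

**Definition 3.** A mechanism is *private* if $M_i(q)=F_i(q_i)$, with each $F_i$ continuous, nondecreasing and convex.

It is a *pool* if $M_i(q)=b_i+w_i\Phi(q)$, where $b_i,w_i\ge0$, $\sum_i(b_i+w_i)\le1$, and $\Phi:[0,1]^N\to[0,1]$ is nondecreasing and upper semicontinuous.

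### 3.2 Game-Theoretic Properties

**Proposition 2.** *Private mechanisms are stable. Pools are stable, even without Assumption 1.*

The former induce supermodular games, and the latter induce weighted potential games. Our main result is the converse.

### 3.3 Classification

**Theorem 2.** *Let $N\ge3$ and $\lambda>0$. For a continuous self-promoting mechanism $M$, the following are equivalent:*

1. *$M$ is stable.*
2. *Every $\lambda$-weak instance has a PNE under $M$.*
3. *$M$ is private or a pool.*

**Why weak spillovers matter.** The theorem fails at $\lambda=0$. Consider the Shapley mediator of Ben-Porat and Tennenholtz (2018),
$$M_i(q)=\int_0^{q_i}\frac{dt}{|\{j:q_j\ge t\}|}.$$
It is continuous and self-promoting, and without spillovers it induces a potential game. By Theorem 2, it loses its guarantee at every $\lambda>0$.

**Proof Sketch of Theorem 2.**

*Step 1.* A single weak spillover edge rules out competition, so $M$ is monotone.

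*Step 2.* Two creators must always agree on whether their efforts are complements or substitutes. Otherwise, suitable costs produce matching pennies.

*Step 3.* Suppose $M_i$ depends on $q_j$. Assumption 1 does not restrict how $i$ and a third creator $k$ jointly affect $Q_j$. We can therefore place $i$ exactly at the boundary between complements and substitutes. Then $k$ is at the boundary too, and a Cauchy equation makes $M_k$ locally affine in $M_i$.

*Step 4.* This relation spreads to all creators and across the cube, giving a pool. If there is no cross-dependence, Step 2 forces convexity.

**Corollary 1.** *Let $N\ge2$, and drop Assumption 1. A continuous self-promoting mechanism has a PNE in every instance if and only if it is a pool.*

**Corollary 2.** *Let $N\ge3$, and let $M$ be continuous, self-promoting and stable. Suppose each $M_i$ is nonincreasing in others' qualities, concave in $q_i$, and zero at $q_i=0$. Then $M$ is a PRA mechanism.*

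**Remark.** Corollary 2 replaces OTB's axiom of no best-response cycles by stability. The replacement is substantive, because self-promoting private mechanisms, including PRA, violate that axiom when $N\ge3$. Take $Q_1=x_1x_2$, $Q_2=x_2x_3$ and $Q_3=x_3x_1$, with small positive linear costs. Best responses cycle through $100,101,001,011,010,110,100$.

## 4 Stable Mechanisms Beyond the Two Families

Theorem 2 needs three creators. For $N=2$, take $M_1=q_1(1+q_2)/4$ and $M_2=q_2/2$. This mechanism lies in neither family, yet it induces supermodular games, since products of nonnegative nondecreasing supermodular functions are supermodular. We now relax the other two hypotheses.

### 4.1 Contests That May Pay Nothing

**Definition 4.** A *contest* is a continuous mechanism in which each $M_i$ is nonincreasing in others' qualities and nondecreasing in $q_i$, and on $\Omega$ is strictly increasing in $q_i$ wherever it is positive.

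A contest is *exclusive* if there are no $q\le q'$ and $i\ne k$ with $M_k(q)>0$ and $M_i(q')>0$.

**Theorem 3.** *For $N\ge2$, a contest is stable if and only if it is private or exclusive.*

An example of an exclusive contest is
$$M_i(q)=\max\Big\{0,\ 2\Big(q_i-\sum_{j\ne i}q_j\Big)-1\Big\}.$$
Any creator can win all the attention, but only with a quality that no rival can profitably challenge. By Theorem 3, this is the only form of competition that a stable contest can contain.

### 4.2 Discontinuous Mechanisms

**Theorem 4.** *Let $(F_i)_i$ be a private mechanism, and let $T\subseteq[0,1]^N$ be closed and upward closed. Suppose $K_i\ge F_i(1)-F_i(0)$ and $\sum_i(F_i(1)+K_i)\le1$. Then $M_i(q)=F_i(q_i)+K_i\mathbf 1[q\in T]$ is stable.*

For example, $M_i=\big(q_i+\mathbf 1[\sum_jq_j\ge N/2]\big)/(2N)$ is stable and self-promoting, but is neither private nor a pool.

## 5 Optimal Stable Mechanisms

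Fix an instance, and let
$$FB(B)=\max\Big\{SW(x):\sum_ic_i(x_i)\le B\Big\}.$$

**Theorem 5.**

1. *No PNE of any mechanism has welfare above $FB(1)$.*
2. *Some pool has a PNE with welfare $FB(1)$. Every PNE of this pool with positive total cost has that welfare.*
3. *For each $B\in(0,1)$, some continuous self-promoting pool has a PNE with welfare $FB(B)$. Moreover, $FB(B)\to FB(1)$ as $B\uparrow1$.*

To compare the families, consider OTB's *graph instances*. These have linear costs and $Q_i=x_i(a_i+\sum_{j\ne i}a_{ij}x_j)$, with nonnegative coefficients.

**Proposition 3.** *On a graph instance, for every PNE $x$ of a private mechanism, some PRA mechanism has a PNE $x'\ge x$.*

By Theorem 2, when $N\ge3$, a continuous self-promoting stable mechanism that improves on the best PRA mechanism on a graph instance must be a pool. The improvement can be large. Given a graph $G=([N],E)$, OTB's hardness reduction uses
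$$Q_i=\frac{x_i}{N}\Big(1+\sum_{j\sim i}x_j\Big),\qquad c_i=\frac{x_i}{N}.$$
They prove that the best PRA welfare is $\omega(G)^2/N$, where $\omega(G)$ is the clique number.

**Corollary 3.** *On these instances, the best private mechanism has welfare $\omega(G)^2/N$. A pool makes full effort a PNE, with welfare $1+2|E|/N$. For the balanced complete bipartite graph, the ratio exceeds $N^2/8$.*

Full effort is the greatest profile, so OTB's rule of selecting the greatest equilibrium picks it. The hardness of these instances therefore comes from the restriction to PRA.

Pools do rely on coordination, as the next observation shows.

**Observation 1.** *Every pool has a PNE with $\sum_i\sqrt{c_i(x_i)}\le1$.*

## 6 Discussion and Future Work

Under spillovers, a platform that rewards quality strictly and continuously has two stable options. It can pay creators separately with convex rewards, or it can pay them as one team. The second option attains the optimum.

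Our results have three limits. First, the optimal pool uses knowledge of the instance and a favorable equilibrium, and we make no claim about computing $FB(1)$ in general. Second, we do not classify all discontinuous or weakly monotone mechanisms, and Section 4 shows that those classes are larger. Third, Theorem 2 uses instances with increasing returns to own effort, which the model allows. Under diminishing returns, Proposition 1 still excludes competition, but a full classification is open.

## A Proofs Omitted From Section 2

In this appendix, $(z,y)$ denotes the quality vector with $q_i=z$, $q_k=y$, and all other coordinates fixed in $(0,1)$. In every counterexample in the paper, creators not mentioned have zero cost and no effect on any quality.

**Proof of Theorem 1.** Stability supplies some regularity by itself.

**Lemma 1.** *If $M$ is stable, then $\limsup_{r\to q,\ r\ge q}M_i(r)\le M_i(q)$ for all $i$ and all $q\in\Omega$.*

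Suppose that $M_k(d_1,y^0)<M_k(a,y^0)$ with $a<d_1$. By Lemma 1, there are $d\in(d_1,1)$ and $y^1\in(y^0,1)$ such that
$$M_k(z,y)<M_k(a,y^0)\quad\text{for all }(z,y)\in[d_1,d]\times[y^0,y^1].\tag{1}$$
Fix $d_2\in(d_1,d)$.

*Step 1 (a continuity point).* Let $f(y)=M_i(a,y)+M_i(d_1,y)+M_i(d_2,y)$. By Lemma 1, each summand is upper semicontinuous from the right.

Start with $J_0=[y^0,y^1]$. Given $J_{n-1}$, choose an interior point at which $f$ is less than $1/n$ above its infimum over the interior. The same bound holds on a short closed interval $J_n$ to the right of this point, inside the interior of $J_{n-1}$. So $f$ oscillates by at most $1/n$ on $J_n$.

Hence $f$ is continuous at a point $y_0\in\bigcap_nJ_n$. Since the summands are upper semicontinuous from the right, each is right-continuous at $y_0$.

*Step 2 (the instance).* Put $G(z,y)=M_i(z,y)-M_i(a,y)$, so that $0<G(d_1,y_0)<G(d_2,y_0)$. By Step 1, there are $\tau_i,\varepsilon\in(0,1)$ and $\delta\in(0,y^1-y_0]$ with
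$$G(d_1,y)<(1-\varepsilon)\tau_i\quad\text{and}\quad\tau_i<G(d_2,y)\qquad\text{for all }y\in[y_0,y_0+\delta].$$
Let $t_0=(d_2-a)/(d-a)$, and choose $0<\tau_k<M_k(a,y_0+\delta)-M_k(a,y_0+\delta t_0)$. With $g(x)=(\max\{0,x-1+\varepsilon\}/\varepsilon)^3$, define
$$Q_i=a+(d-a)g(x_i)g(x_k),\qquad Q_k=y_0+\delta g(x_k).$$
The costs are $\tau_ix_i$ and $\tau_kx_k$, and all other qualities are constant. This is a valid instance.

*Step 3 (no PNE).* Suppose $x$ is a PNE. If $x_i=0$, the choice of $\tau_k$ gives $g(x_k)>t_0$. By moving to effort $1$, creator $i$ then reaches $Q_i\ge d_2$ and gains more than $\tau_i$, a contradiction.

If $x_i>0$, then $G(Q_i,Q_k)\ge\tau_ix_i>0$. This requires $x_i>1-\varepsilon$, and therefore $Q_i>d_1$. By (1), $U_k(x)<M_k(a,y^0)\le M_k(a,y_0)$. But $k$ obtains $M_k(a,y_0)$ at zero effort, again a contradiction.

Thus $M$ is monotone on $\Omega$. The caps are $p_i=\lim_{t\uparrow1}M_i(t\mathbf 1)$. The sum $\sum_iM_i$ is strictly increasing and at most $1$, so it is below $1$ on $\Omega$. ∎

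**Proof of Lemma 1.** Suppose the limit superior is $L>M_i(q)$. Choose $r^n\ge q$ with $r^n\to q$ and $M_i(r^n)\to L$. After passing to a subsequence indexed by $n\ge0$, we may assume that:

- $r^{n+1}\le r^n$ and $\|r^n-q\|\le16^{-n}$;
- $M_i<L+2^{-n-1}$ on the box $[q,r^n]$.

Define a nondecreasing curve $\gamma$ by $\gamma(0)=q$ and $\gamma(2^{-n})=r^n$. Interpolate on each dyadic interval with a fixed smooth step that is flat at both ends. The first two derivatives on the $n$th interval are $O(4^{-n})$, so $\gamma$ is $C^2$.

Take $Q(x)=\gamma(x_i)$ and $c_i(x_i)=x_i$. Creator $i$'s utility is always below $L$, and it tends to $L$ along $x_i=2^{-n}$. She has no best response, contradicting stability. ∎

**Proof of Proposition 1.** Suppose $M_k(d,y)<M_k(a,y)$ with $a<d$, where by continuity both points lie in $\Omega$. Replace $a$ by the last maximizer of $M_k(\cdot,y)$ on $[a,d]$. Then $M_k(z,y)<M_k(a,y)$ for all $z\in(a,d]$.

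Choose $z_0\in(a,d)$ and $0<\tau_i<M_i(d,y)-M_i(z_0,y)$. Choose $\delta>0$ so small that, for all $y'\in[y,y+\delta]$,
$$M_i(z_0,y')<M_i(d,y')-\tau_i,\qquad M_k(z,y')<M_k(a,y)\ \text{ for }z\in[z_0,d].$$
Choose $0<\tau_k<M_k(a,y+\delta)-M_k(a,y)$. With $h_n(x)=1-(1-x)^n$, let
$$Q_i=a+(d-a)x_ih_n(x_k),\qquad Q_k=y+\delta x_k,$$
with costs $\tau_ix_i$ and $\tau_kx_k$.

Suppose each of these instances has a PNE. Pass to a subsequence along which $(x_i,x_k,h_n(x_k))$ converges to $(\xi_i,\xi_k,\eta)$. The equilibrium inequalities pass to the limit.

If $\xi_k>0$, then $\eta=1$. Creator $i$'s optimality gives $Q_i>z_0$, so $k$ strictly prefers zero effort.

If $\xi_k=0$, comparison with zero effort gives $M_k(Q_i,y)\ge M_k(a,y)$, so $Q_i=a$. Creator $i$'s optimality then gives $\xi_i=0$, so $k$ strictly prefers effort $1$. Both cases are contradictions. ∎

## B Proofs Omitted From Section 3

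We use the following theorem (Topkis 1998). In a game on a product of compact intervals, with continuous payoffs that have increasing differences in $(x_i,x_{-i})$, largest best responses are nondecreasing and a greatest PNE exists.

**Proof of Proposition 2.** By Assumption 1, raising $x_{-i}$ raises both the starting point and the length of any increment of $Q_i$ in $x_i$. If $F_i$ is convex and nondecreasing, the corresponding increment of $F_i(Q_i)$ rises too. So Topkis's theorem applies to private mechanisms.

For a pool, set $x_i=0$ whenever $w_i=0$. Over the remaining efforts, maximize the upper semicontinuous function
$$\Psi(x)=\Phi(Q(x))-\sum_{i:\,w_i>0}c_i(x_i)/w_i.$$
A deviation by $i$ with $w_i>0$ changes $U_i$ by $w_i$ times the change in $\Psi$. The maximizer is therefore a PNE, as in Monderer and Shapley (1996). ∎

**Proof of Theorem 2.** Proposition 2 gives (3)⇒(1), and (1)⇒(2) is immediate. We prove (2)⇒(3).

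*Setup and notation.* Fix $i\ne k$. A *technology* is a nondecreasing $C^2$ map $R:[0,1]^2\to\Omega$. Given $\tau_i,\tau_k\in(0,1]$ and $n\ge2$, let $I_n$ have qualities $Q(x)=R(x_i^n,x_k^n)$ and costs $\tau_ix_i$ and $\tau_kx_k$.

These satisfy Assumption 1 if $\partial_s\partial_tR_i\ge0$ and $\partial_s\partial_tR_k\ge0$. They are $\lambda$-weak if
$$R(1,1)\le(1+\lambda)R(0,0),\quad \partial_sR_i(s,t)\le(1+\lambda)\partial_sR_i(s,0),\quad \partial_tR_k(s,t)\le(1+\lambda)\partial_tR_k(0,t).$$

The *entry game* has strategies $s,t\in[0,1]$ and payoffs
$$M_i(R(s,t))-\tau_i\mathbf 1[s>0],\qquad M_k(R(s,t))-\tau_k\mathbf 1[t>0].$$
Call $R$ an *obstruction* if its entry game has no PNE for some $\tau_i,\tau_k$.

A *square* is a tuple $\sigma=(q^{00},q^{10},q^{01},q^{11})\in\Omega^4$. Let $R_\sigma$ be its bilinear interpolation, and write
$$D_\sigma f=f(q^{11})-f(q^{10})-f(q^{01})+f(q^{00}).$$
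Creators $i$ and $k$ are *tied at $p$* if $M_k=wM_i+\text{const}$ near $p$ for some $w>0$. This is an equivalence relation on creators.

We use five lemmas, each for a continuous $M$. Their proofs follow this one.

**Lemma 2.** *If $R$ is an obstruction, then some $I_n$ has no PNE.*

**Lemma 3.** *Let $a\le d$ be distinct points of $\Omega$, let $\theta\in[0,1)$, and put $b=a+\theta(d-a)$. Suppose that:*

- *$M_i$ is maximized on the segment $[a,d]$ only at $d$;*
- *$M_k(d)<M_k(b)$;*
- *$M_k(a+ue_k)$ is strictly increasing in small $u\ge0$.*

*Then $R(s,t)=a+s(\theta+(1-\theta)t)(d-a)+\delta te_k$ is an obstruction for all small $\delta>0$.*

**Lemma 4.** *Suppose $R_\sigma$ is a technology, $M_i\circ R_\sigma$ is strictly increasing in $s$, and $M_k\circ R_\sigma$ is strictly increasing in $t$. If $D_\sigma M_i\cdot D_\sigma M_k<0$, then $R_\sigma$ is an obstruction.*

**Lemma 5.** *Let $M$ be monotone and self-promoting. Suppose $D_\sigma M_i\cdot D_\sigma M_k\ge0$ throughout an open set $\mathcal S$ of squares. If $\sigma\in\mathcal S$ and $D_\sigma M_i=0$, then $i$ and $k$ are tied at each vertex of $\sigma$.*

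**Lemma 6.** *Let $M_l=F_l(q_l)$ for all $l$. Suppose $F_i$ is strictly increasing and not convex on some open interval, and $F_k$ is strictly increasing on some open interval, where $k\ne i$. Then some $\lambda$-weak instance has no PNE.*

*Step 1 (monotonicity).* Suppose $M_k$ has a strict decrease along a segment of $\Omega$ in direction $e_i$. Cut the segment into many equal parts. On one part $[b,d]$, we have $M_k(d)<M_k(b)$.

Put $a=b-(d-b)/\lambda$, so that $\theta=1/(1+\lambda)$. If the parts are short enough, then $a\in\Omega$ and $d<(1+\lambda)a$. Lemma 3 applies. For small $\delta$, its technology satisfies Assumption 1 and the $\lambda$-weak conditions. Lemma 2 then contradicts (2). So $M$ is monotone.

*Step 2 (agreement of signs).* Write $\Delta=q^{11}-q^{10}-q^{01}+q^{00}$. Let $\mathcal S_{ik}$ be the set of squares satisfying
$$q^{00}<q^{10}<q^{11},\qquad q^{00}<q^{01}<q^{11},\qquad q^{11}<(1+\lambda)q^{00},$$
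$$0<\Delta_i<\lambda(q^{10}_i-q^{00}_i),\qquad 0<\Delta_k<\lambda(q^{01}_k-q^{00}_k).$$
This set is open and convex. For $\sigma\in\mathcal S_{ik}$, the map $R_\sigma$ is strictly increasing and yields $\lambda$-weak instances. By Step 1 and Lemmas 4 and 2,
$$D_\sigma M_i\cdot D_\sigma M_k\ge0\qquad\text{for all }\sigma\in\mathcal S_{ik}.$$

*Step 3 (cross-dependence ties everyone).* For $j\ne i$, say that *$j$ moves $i$ at $p\in\Omega$* if $M_i$ is nonconstant on every segment in direction $e_j$ centered at $p$. Suppose this holds, and take any $k\notin\{i,j\}$.

There are points $p^-$ and $p^+=p^-+he_j$, one of them equal to $p$, with $h>0$ arbitrarily small and $M_i(p^-)<M_i(p^+)$. Consider the squares
$$\sigma^-=(p^-,p^+,p^+,p^+),\qquad \sigma^+=(p^-,p^-,p^-,p^+).$$
They satisfy $D_{\sigma^-}M_i<0<D_{\sigma^+}M_i$. Their $i$th and $k$th coordinates are constant, so both satisfy the non-strict versions of the inequalities defining $\mathcal S_{ik}$.

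Take the slice of $\mathcal S_{ik}$ with $q^{00}=p$ if $p=p^-$, and the slice with $q^{11}=p$ otherwise. It is convex. It is also nonempty, since it contains a square with $q^{10}=q^{01}=q^{00}+\varepsilon\mathbf 1$ and $q^{11}=q^{00}+(2+\lambda/2)\varepsilon\mathbf 1$. Hence its closure contains $\sigma^-$ and $\sigma^+$.

By the intermediate value theorem, the slice contains a square with $D_\sigma M_i=0$. By Lemma 5, $i$ and $k$ are tied at $p$.

Such a $k$ exists because $N\ge3$. The tie makes $M_i$ strictly increasing in $q_k$ near $p$, so $k$ also moves $i$ at $p$. Repeating the argument with $j$ and $k$ exchanged ties $i$ with $j$. Thus all creators are tied at $p$.

*Step 4 (from local to global).* Let $W$ be the open set of points of $\Omega$ at which all creators are tied. Fix a line $\ell$ in direction $e_j$, and fix $i\ne j$. Near each point of $W\cap\ell$, the function $M_i$ is strictly increasing along $\ell$. So $j$ moves $i$ at every limit point of $W\cap\ell$ in $\Omega$, and Step 3 places that point in $W$.

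Hence $W\cap\ell$ is both open and closed in $\Omega\cap\ell$. Axis-parallel segments connect any two points of $\Omega$, so $W=\Omega$ or $W=\emptyset$.

If $W=\Omega$, the coefficients of the ties are unique and locally constant, and therefore constant. By continuity, the affine relations hold on the closed cube. Then $M$ is a pool, with
$$b_i=M_i(\mathbf 0),\qquad w_i=M_i(\mathbf 1)-M_i(\mathbf 0),\qquad \Phi=(M_1-b_1)/w_1.$$

If $W=\emptyset$, then by Step 3 no creator ever moves another. So $M_i=F_i(q_i)$ for every $i$. By Lemma 6, each $F_i$ is convex, and $M$ is private. ∎

**Proof of Lemma 2.** Suppose every $I_n$ has a PNE. Along a subsequence, the efforts of $i$ and $k$ converge to $(\xi_i,\xi_k)$, and their $n$th powers converge to $(s,t)$. If $s>0$, then $\xi_i=1$. Thus $\xi_i\ge\mathbf 1[s>0]$.

For any $s'\in[0,1]$, the deviation $(s')^{1/n}$ tends to $\mathbf 1[s'>0]$. Taking limits in the equilibrium inequality gives
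$$M_i(R(s,t))-\tau_i\mathbf 1[s>0]\ \ge\ M_i(R(s,t))-\tau_i\xi_i\ \ge\ M_i(R(s',t))-\tau_i\mathbf 1[s'>0].$$
The same holds for $k$. So $(s,t)$ is a PNE of the entry game. ∎

**Proof of Lemma 3.** Let $\pi(u)=a+u(d-a)$. Choose $u_0\in(0,1)$ such that $M_k(\pi(u))<M_k(\pi(\theta s))$ for all $u,s\in[u_0,1]$. Then choose $\tau_i$ with
$$\max_{u\le u_0}M_i(\pi(u))-M_i(a)<\tau_i<M_i(d)-M_i(a).$$
By uniform continuity, for small $\delta$ and all $t\in[0,1]$,
$$M_k(\pi(u)+\delta te_k)<M_k(\pi(\theta s))\quad\text{for }u,s\ge u_0,\tag{2}$$
$$M_i(\pi(u)+\delta te_k)-M_i(a+\delta te_k)<\tau_i\quad\text{for }u\le u_0,\tag{3}$$
$$M_i(d+\delta e_k)-M_i(a+\delta e_k)>\tau_i.\tag{4}$$
Choose $0<\tau_k<M_k(a+\delta e_k)-M_k(a)$.

Suppose $(s,t)$ is a PNE of the entry game. If $s=0$, then $t=1$, and by (4) creator $i$ prefers $s=1$. If $s>0$, then (3) forces $u=s(\theta+(1-\theta)t)>u_0$, and hence $s>u_0$. By (2), creator $k$ obtains strictly more at $t=0$ than at $t$. Both cases are contradictions. ∎

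**Proof of Lemma 4.** By strict monotonicity, every best response in the entry game is $0$ or $1$. Each creator has two positive gains from entering, one for each choice of the other creator. Put her cost strictly between them.

The creator with positive mixed difference then enters exactly when the other does. The creator with negative mixed difference enters exactly when the other does not. There is no PNE. ∎

**Proof of Lemma 5.** First, every $\sigma'\in\mathcal S$ with $D_{\sigma'}M_i=0$ has $D_{\sigma'}M_k=0$. Indeed, shifting its last vertex by $\varepsilon e_i$ makes the difference for $i$ positive, so the difference for $k$ is nonnegative. Shifting by $-\varepsilon e_i$ gives the opposite inequality. Now let $\varepsilon\downarrow0$.

Choose neighborhoods of the four vertices of $\sigma$ whose product lies in $\mathcal S$. The *offset* of a point $r$ near a vertex $v$ is $M_i(r)-M_i(v)$. By self-promotion, every sufficiently small offset occurs near every vertex.

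Let $r(u)$ be the point of offset $u$ on the line through $q^{11}$ in direction $e_i$. Define the continuous function $\varphi(u)=M_k(r(u))-M_k(q^{11})$.

Replace $q^{10}$ by any nearby point $r$ of offset $u$, and replace $q^{11}$ by $r(u)$. The mixed difference for $i$ stays zero, so $M_k(r)-M_k(q^{10})=\varphi(u)$. The same argument applies at $q^{01}$. Pairing a change of $q^{00}$, or of $q^{11}$, with an equal offset at $q^{10}$ gives the same identity at those two vertices.

Finally, give $q^{10},q^{01},q^{11}$ the offsets $u,u',u+u'$. This yields $\varphi(u+u')=\varphi(u)+\varphi(u')$ for small $u,u'$. By continuity, $\varphi(u)=wu$ near zero.

Thus $M_k-wM_i$ is constant near each vertex. We have $w>0$, because $M_k$ is strictly increasing in $q_k$ and $M_i$ is nondecreasing in $q_k$. ∎

**Proof of Lemma 6.** A continuous nonconvex function violates midpoint convexity on some interval $[u,v]$. For $h=(v-u)/(2n)$, this negative second difference is a positive combination of second differences with step $h$. So there are arbitrarily small $h$, and points $z\in[u,v-2h]$, with
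$$F_i(z+2h)-2F_i(z+h)+F_i(z)<0.$$
Take $y$ inside the interval on which $F_k$ is strictly increasing. Set
$$R_i=z+h(s+t),\qquad R_k=y+ht(1+\lambda s),$$
and set all other coordinates to $1/2$. For small $h$, this bilinear technology yields $\lambda$-weak instances. Its square has $D_\sigma M_i<0<D_\sigma M_k$. Apply Lemmas 4 and 2. ∎

**Proof of Corollary 1.** Sufficiency is Proposition 2. For necessity, Step 1 above gives monotonicity.

Without Assumption 1, Step 2 applies to all squares with $q^{00}<q^{10}<q^{11}$ and $q^{00}<q^{01}<q^{11}$. The argument of Step 3 then works at every $p\in\Omega$ and for every pair $i\ne k$, with $p^-=p$ and $p^+=p+he_i$. So $W=\Omega$, and $M$ is a pool. ∎

**Proof of Corollary 2.** In a self-promoting pool, each creator strictly benefits from the others' qualities. So Theorem 2 makes $M$ private. Each $F_i$ is convex, concave and zero at zero, and is therefore linear. ∎

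## C Proofs Omitted From Section 4

**Proof of Theorem 3.** Private mechanisms are stable by Proposition 2. Suppose $M$ is exclusive and $\mathbf 0$ is not a PNE. Some creator $i$ then has a best response $x_i$ to $0_{-i}$ that strictly improves her utility, and so gives her positive attention. At $(x_i,0_{-i})$, every other creator receives nothing whatever effort she chooses. This profile is a PNE.

Conversely, suppose $M$ is stable and not exclusive. Let $P_i=\{q\in\Omega:M_i(q)>0\}$. Lemmas 3 and 2, with $\theta=0$, give:

**(R)** If $p\in P_k$, $p\le d\in\Omega$, and $M_i$ is maximized on $[p,d]$ only at $d$, then $M_k(d)\ge M_k(p)$.

Since $M_k$ is nonincreasing in $q_i$, this implies:

**(E)** If $p\in P_k$ and $p+he_i\in P_i$ with $h\ge0$, then $M_k(p+he_i)=M_k(p)$.

*Step 1 (two creators are paid together).* By continuity, there are $q\le q'$ with $q\in P_k$, $q'\in P_i$ and $i\ne k$. Starting from $q$, raise only coordinate $i$ to $q_i'$. The resulting point lies in $P_i$, and by (E) it also lies in $P_k$. So $O=P_i\cap P_k$ is nonempty.

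*Step 2 (other coordinates do not matter on $O$).* Let $j\notin\{i,k\}$. Suppose $M_k$ is nonconstant on a segment in $O$ in direction $e_j$. Then some $p\in O$ satisfies $M_k(p+ue_j)<M_k(p)$ for all small $u>0$.

Choose a small $s>0$, and then a smaller $h>0$, so that $d'=p+se_i+he_j$ satisfies $M_i(d')>M_i(p)$. Let $d$ be the first maximizer of $M_i$ on $[p,d']$. Then $d\ne p$. Since $M_k$ is nonincreasing in $q_i$, we have $M_k(d)<M_k(p)$, contradicting (R).

The same argument applies to $M_i$. By continuity, a line in direction $e_j$ that meets $O$ stays in $O$ throughout $\Omega$, and both rewards are constant on it. So membership in $O$, and both rewards there, depend only on $(q_i,q_k)$.

*Step 3 (rewards depend only on own quality).* Fix $r\in O$ and $q\in P_i$. For $y\in[\max\{q_k,r_k\},1)$, let $q^y$ be $q$ with its $k$th coordinate replaced by $y$. By (E), raising coordinates $i$ and $k$ preserves membership in $O$. Lowering coordinate $i$ preserves membership in $P_k$. Starting from $r$ and using Step 2, we obtain $q^y\in P_k$. By (E), with the roles of $i$ and $k$ exchanged, $M_i(q^y)=M_i(q)$ and $q^y\in O$.

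Now take $\tilde q\in\Omega$ with $\tilde q_i=q_i$, and take $y$ close to $1$. By Step 2, $\tilde q^y\in O$, and hence $\tilde q\in P_i$. Therefore
$$M_i(\tilde q)=M_i(\tilde q^y)=M_i(q^y)=M_i(q).$$
So $M_i=F_i(q_i)$, and symmetrically $M_k=F_k(q_k)$.

If another creator $l$ has a point in $P_l$, raising its $i$th coordinate reaches $P_i$. The same argument then applies to the pair $(i,l)$. A creator who is never paid has $F_l=0$.

*Step 4 (convexity).* At least two creators are paid. By Lemma 6, each $F_l$ is convex on the interval where it is positive. It is also continuous, nondecreasing, and zero to the left of that interval. So it is convex on $[0,1]$. ∎

**Proof of Theorem 4.** Let $u_i(x)=F_i(Q_i(x))-c_i(x_i)$. These payoffs are continuous and have increasing differences. The set $X=\{x:Q(x)\in T\}$ is closed and upward closed, and $U_i=u_i+K_i\mathbf 1_X$.

Take a PNE $x^0$ of the $u$-game. If it is a PNE of the $U$-game, we are done. Otherwise $x^0\notin X$, and some creator $m$ has a $U$-best response $y_m>x_m^0$ with $y=(y_m,x^0_{-m})\in X$.

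*Step 1 (moving up).* Let $x^1$ be a PNE of the $u$-game restricted to profiles $x\ge y$. For $j\ne m$, increasing differences give
$$u_j(x^1)\ge u_j(x_j^0,x^1_{-j})\ge u_j(0,x^1_{-j}).$$
Hence $c_j(x_j^1)\le F_j(1)-F_j(0)\le K_j$.

*Step 2 (moving down).* Let $Z$ consist of the profiles $x\in X$ with $x^0\le x\le x^1$ at which no creator $i$ can increase $u_i$ by raising her effort. This set is compact and contains $x^1$. Choose $x\in Z$ minimizing $\sum_ix_i$.

We claim that no deviation within $X$ is profitable. Upward deviations are excluded by the definition of $Z$. Suppose $i$ gains by a downward deviation within $X$. By increasing differences, $x_i^0$ is at least as good against $x_{-i}$ as any lower effort. So her best choice $z\in[x_i^0,x_i]$ subject to $(z,x_{-i})\in X$ is a strict improvement, and $z<x_i$.

At $(z,x_{-i})$, creator $i$ cannot gain by raising her effort. By increasing differences, neither can anyone else. So $(z,x_{-i})\in Z$, contradicting minimality.

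*Step 3 (nobody leaves $X$).* Leaving $X$ requires lowering effort. A creator $j\ne m$ would lose at least $K_j$ and save at most $c_j(x_j)\le c_j(x_j^1)\le K_j$.

For $m$, suppose $(z,x_{-m})\notin X$. Then $z<y_m$ and $(z,x^0_{-m})\notin X$. The choice of $y_m$ gives
$$u_m(y_m,x^0_{-m})+K_m\ge u_m(z,x^0_{-m}).$$
By increasing differences, the same inequality holds at $x_{-m}$. Since $(y_m,x_{-m})\in X$, Step 2 gives $U_m(x)\ge U_m(y_m,x_{-m})\ge U_m(z,x_{-m})$. Thus $x$ is a PNE. ∎

## D Proofs Omitted From Section 5

**Proof of Theorem 5.**

*Part 1.* Zero effort guarantees nonnegative utility. So every PNE satisfies $\sum_ic_i(x_i)\le\sum_iM_i(Q(x))\le1$.

*Part 2.* Among the profiles attaining $FB(1)$, choose $x^*$ of least total cost. Set $b_i=0$, $w_i=c_i(x_i^*)$, and $\Phi(q)=\mathbf 1[\sum_jq_j\ge FB(1)]$.

Every creator has utility zero at $x^*$. A profitable deviation would have to lower her cost while keeping $\Phi=1$, contradicting the choice of $x^*$. In any PNE with positive total cost, someone is paid, so $\Phi=1$. By Part 1, its welfare is exactly $FB(1)$.

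*Part 3.* Choose $x^*$ of least total cost among the profiles attaining $s^*=FB(B)$. Fix $\theta\in(B,1)$, and put
$$b_i=0,\qquad w_i=\frac{c_i(x_i^*)}{\theta}+\frac{1-B/\theta}{N}.$$
The weights are positive and sum to at most $1$.

Associate with each unilateral deviation $(i,z)$ its welfare and its *price* $(c_i(z)-c_i(x_i^*))/w_i$, which is at least $-\theta$. By the choice of $x^*$, a deviation with welfare at least $s^*$ has nonnegative price. One with welfare above $s^*$ has positive price.

For $s\in\mathbb R$, let $h(s)$ be the minimum of $1$ and the prices of all deviations with welfare at least $s$. Then $h$ is nondecreasing, $h\ge-\theta$, and $h(s^*)=0$. By compactness, $h(s)>0$ for $s>s^*$, and $h(s)\to0$ as $s\uparrow s^*$. With $\gamma=(1-\theta)/N$, define
$$\psi(s)=\begin{cases}\displaystyle\int_0^1h\big(s-u(s^*-s)\big)\,du-\gamma(s^*-s),&s\le s^*,\\[2mm] \displaystyle\gamma\int_{s^*}^sh(u)\,du,&s>s^*.\end{cases}$$
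On $[0,N]$, the function $\psi$ is continuous and strictly increasing, with $\psi\le h$ and $\psi(s^*)=0$. Also $\psi(N)-\psi(0)\le\theta+\gamma N=1$.

So $\Phi(q)=\psi(\sum_jq_j)-\psi(0)$ defines a continuous self-promoting pool. A deviation from $x^*$ with welfare $s$ changes $\Phi$ by $\psi(s)\le h(s)$, which is at most its price. Hence $x^*$ is a PNE.

Finally, convexity gives $c_i(Bx_i)\le Bc_i(x_i)$. Scaling a profile that attains $FB(1)$ shows that $FB(B)\to FB(1)$. ∎

**Proof of Proposition 3.** Write $Q_i=x_iA_i(x_{-i})$ and $c_i=\kappa_ix_i$. Put $p_i=F_i(1)-F_i(0)$, so that $\sum_ip_i\le1$. If $x_i>0$, the equilibrium condition and convexity give
$$\kappa_ix_i\le F_i(x_iA_i)-F_i(0)\le p_ix_iA_i.$$
Under the PRA mechanism $p$, effort $1$ is therefore a best response to $x_{-i}$. So the monotone largest-best-response map sends $x$ to a profile at least $x$. By Tarski's theorem, it has a fixed point $x'\ge x$. ∎

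**Proof of Corollary 3.** The value for private mechanisms follows from Proposition 3 and OTB's value $\omega(G)^2/N$. Full effort has total cost $1$ and uniquely maximizes welfare. So the pool in Part 2 of Theorem 5 implements it, with welfare $(N+2|E|)/N$. For the balanced complete bipartite graph, the two values are $4/N$ and $1+N/2$. ∎

**Proof of Observation 1.** Let $x$ be the maximizer of $\Psi$ from the proof of Proposition 2. Since $\Psi(x)\ge\Psi(\mathbf 0)\ge0$ and $\Phi\le1$, we have $\sum_{i:\,w_i>0}c_i(x_i)/w_i\le1$. Creators with $w_i=0$ incur no cost. The claim follows from Cauchy–Schwarz and $\sum_iw_i\le1$. ∎
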